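\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf A Short Proof of the Approximate Information State Bounds for Worst-case Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we revisit worst-case control of a partially observed system with finite feasible sets, a finite horizon, and a terminal cost. Dave, Venkatesh, and Malikopoulos showed that a dynamic program (DP) built on an approximate information state has a value error of at most $\alpha_t$ and a performance loss of at most $2\alpha_t$, for an explicit constant $\alpha_t$. We prove both results with one short induction that needs no lemma. The key observation is that compressing the memory can only enlarge a conditional range, so their approximate DP never underestimates a cost. This places the optimal value, the cost of the approximate strategy, and the approximate value in a single chain of inequalities. Under the original hypotheses, the chain also lowers the bound on the loss from any given memory to $\alpha_t$. Finally, we show by example that no smaller multiple of $\alpha_t$ suffices.
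\end{abstract}

\section{Introduction}
\label{section:Introduction}

When the disturbances acting on a system are known only to lie in given sets, a control strategy is judged by the largest cost that it can incur. If the state is partially observed, an optimal strategy is given by a dynamic program (DP) over the memory of past observations and actions. The memory can be replaced without loss by the set of states consistent with it \cite{bertsekas1973, bernhard2003}, but the resulting DP may still be too large to solve. In stochastic control, \textit{approximate information states} allow further compression at a bounded loss \cite{subramanian2022}. Dave, Venkatesh, and Malikopoulos \cite{dave2022} developed the worst-case counterpart. Their main result bounds the error of the approximate value functions by a constant $\alpha_t$ \cite[Theorem 2]{dave2022} and the loss of the approximate strategy by $2\alpha_t$ \cite[Theorem 3]{dave2022}. The framework was later extended to additive costs \cite{dave2022additive}, instantaneous costs \cite{dave2023}, and infinite horizons \cite{dave2023infinite}.

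The proof in \cite{dave2022} estimates absolute differences. It uses two lemmas, one induction for the value error, and a second induction, with an auxiliary pair of value functions, for the loss. A third induction treats exact information states. In the stochastic setting, Bozkurt, Mahajan, Nayyar, and Ouyang \cite[Appendix A]{bozkurt2026} treat the optimal value and the value of the approximate strategy in one induction, alternating between action values and state values as we do below. Their approximation may err in either direction, and their loss bound also carries a factor of two. In contrast, it is a known principle of symbolic control that an abstraction which over-approximates transitions and costs bounds the closed-loop cost from above \cite{reissig2017}, \cite[Section V]{reissig2019}. Abstractions have also been used to bracket time-optimal values from both sides \cite{mazo2011, girard2012}. Our observation is that the approximate DP of \cite{dave2022} is automatically an over-approximation. Thus, every error has a known sign, and the separate estimates merge into one. To the best of our knowledge, this has not been used before to prove or to sharpen the bounds of \cite{dave2022}.

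This paper makes two contributions, both for the finite terminal cost model of \cite{dave2022}: (1) we prove one chain of inequalities (Theorem \ref{thm_main}) that contains Theorems 1--3 of \cite{dave2022} (Corollaries \ref{cor_approx} and \ref{cor_exact}); and (2) we improve the bound on the loss from a given memory to $\alpha_t$ and show that its constant is the best possible. The proof uses only the definitions.

We set up the model in Section \ref{section:problem} and recall the exact DP in Section \ref{section:info_state}. Section \ref{section:approx} contains the theorem and its proof. Section \ref{section:example} gives the extremal example, and Section \ref{section:conclusion} concludes.

\section{Model}
\label{section:problem}

\subsection{Notation and Preliminaries}

We follow the notation of \cite{nair2013, dave2022}. An \textit{uncertain variable} is a function $X$ on a sample space $\Omega$, and $[[X]]$ denotes its set of values. For another uncertain variable $Y$ and $y \in [[Y]]$, the \textit{conditional range} of $X$ is $[[X|y]] := \{X(\omega) \mid Y(\omega) = y\}$. For any function $\phi$, the event $Y = y$ is contained in the event $\phi(Y) = \phi(y)$. Hence,
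\begin{align}
    [[X|y]] \subseteq [[X|\phi(y)]]. \label{eq_inclusion}
\end{align}
For nonempty finite subsets $\mathcal{A}, \mathcal{B}$ of a metric space, the \textit{Hausdorff distance} $\mathcal{H}(\mathcal{A}, \mathcal{B})$ is the least $\delta$ such that every point of either set lies within $\delta$ of a point of the other.

\subsection{Problem Formulation}

Fix a horizon $T \in \mathbb{N}$. The state $X_t$ and the observation $Y_t$ obey $X_{t+1} = f_t(X_t, U_t, W_t)$ and $Y_t = h_t(X_t, N_t)$, where $U_t \in \mathcal{U}_t$ is the action, $W_t$ is a disturbance, and $N_t$ is a noise. All feasible sets are finite and nonempty. The variables $X_0$, $W_{0:T}$, and $N_{0:T}$ are independent, meaning that every combination of their values can occur. The \textit{memory} is $M_t := (Y_{0:t}, U_{0:t-1})$. A \textit{strategy} $\boldsymbol{g} = (g_0, \dots, g_T)$ sets $U_t = g_t(M_t)$, and the only cost is $c_T(X_T, U_T) \geq 0$.

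\begin{problem} \label{problem_1}
Find a strategy $\boldsymbol{g}$ that minimizes $\mathcal{J}(\boldsymbol{g}) := \max_{X_0, W_{0:T}, N_{0:T}} c_T(X_T, U_T)$.
\end{problem}

A DP compares all actions, so its conditional ranges are taken without fixing a strategy. Formally, $\Omega$ consists of all tuples $(x_0, w_{0:T}, n_{0:T}, u_{0:T})$, and $\mathcal{M}_t := [[M_t]]$ is the set of feasible memories. Every range below is then finite and nonempty.

\section{Dynamic Programs and Information States}
\label{section:info_state}

In this section, we recall the functions to be approximated. For $m \in \mathcal{M}_t$ and $u \in \mathcal{U}_t$, the \textit{optimal value functions} are
\begin{align}
    Q_T(m,u) &:= \max_{x \in [[X_T|m]]} c_T(x,u), \nonumber \\
    Q_t(m,u) &:= \max_{m' \in [[M_{t+1}|m,u]]} V_{t+1}(m'), \quad t < T, \nonumber \\
    V_t(m) &:= \min_{u \in \mathcal{U}_t} Q_t(m,u). \label{DP_basic}
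\end{align}
The performance of a given strategy $\boldsymbol{g}$ is described by $\Theta_T := Q_T$ and
\begin{align}
    \Theta_t(m,u) &:= \max_{m' \in [[M_{t+1}|m,u]]} \Lambda_{t+1}(m'), \quad t < T, \nonumber \\
    \Lambda_t(m) &:= \Theta_t(m, g_t(m)). \label{DP_policy}
\end{align}
Thus, $\Lambda_t(m)$ is the worst-case cost of following $\boldsymbol{g}$ from the memory $m$, and $V_t(m)$ is the least such cost over all strategies \cite{bertsekas1973, bernhard2003}. We call $\Lambda_t(m) - V_t(m)$ the \textit{loss} of $\boldsymbol{g}$ from $m$. Our proofs use only the recursions, and not this interpretation.

An \textit{information state} is a compression of the memory that preserves both ingredients of \eqref{DP_basic}.

\begin{definition}[{\cite[Definition 1]{dave2022}}] \label{def_info_state}
The variables $\Pi_t = \sigma_t(M_t)$, $t = 0, \dots, T$, form an \textit{information state} if, for all feasible memories $m$ and actions $u$ at the relevant times:

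1) $Q_T(m,u) = \max_{x \in [[X_T|\sigma_T(m)]]} c_T(x,u)$;

2) $[[\Pi_{t+1}|m,u]] = [[\Pi_{t+1}|\sigma_t(m),u]]$ for $t < T$.
\end{definition}

This case needs no separate argument. We obtain it in Corollary \ref{cor_exact} as the case of zero error.

\section{Approximate Information State}
\label{section:approx}

In this section, we state the approximate DP of \cite{dave2022} and prove the bounds. Let $\hat{\Pi}_t = \hat{\sigma}_t(M_t)$ be a function of the memory, and equip the finite set $\hat{\mathcal{P}}_t := [[\hat{\Pi}_t]]$ with a metric. For $\hat{\pi} \in \hat{\mathcal{P}}_t$ and $u \in \mathcal{U}_t$, the \textit{approximate value functions} are
\begin{align}
    \hat{Q}_T(\hat{\pi},u) &:= \max_{x \in [[X_T|\hat{\pi}]]} c_T(x,u), \nonumber \\
    \hat{Q}_t(\hat{\pi},u) &:= \max_{\hat{\pi}' \in [[\hat{\Pi}_{t+1}|\hat{\pi},u]]} \hat{V}_{t+1}(\hat{\pi}'), \quad t < T, \nonumber \\
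    \hat{V}_t(\hat{\pi}) &:= \min_{u \in \mathcal{U}_t} \hat{Q}_t(\hat{\pi},u). \label{DP_approx}
\end{align}
An \textit{approximate strategy} is any $\boldsymbol{g}$ such that $g_t(m)$ minimizes $\hat{Q}_t(\hat{\sigma}_t(m), \cdot)$ for all $t$ and $m$. Ties may be broken arbitrarily. From here on, $\Theta_t$ and $\Lambda_t$ refer to such a strategy.

\begin{definition}[{\cite[Definition 2]{dave2022}}] \label{def_approx}
The variables $\hat{\Pi}_t$, $t = 0, \dots, T$, form an \textit{approximate information state} with parameters $\epsilon_T, \delta_0, \dots, \delta_{T-1} \geq 0$ if, for all feasible memories $m$ and actions $u$ at the relevant times:

1) \textit{The terminal cost is nearly preserved:}
\begin{align}
    |Q_T(m,u) - \hat{Q}_T(\hat{\sigma}_T(m),u)| \leq \epsilon_T. \label{ap1}
\end{align}

2) \textit{The evolution is nearly preserved:} for $t < T$, the sets $\mathcal{K} := [[\hat{\Pi}_{t+1}|m,u]]$ and $\hat{\mathcal{K}} := [[\hat{\Pi}_{t+1}|\hat{\sigma}_t(m),u]]$ satisfy
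\begin{align}
    \mathcal{H}(\mathcal{K}, \hat{\mathcal{K}}) \leq \delta_t. \label{ap2}
\end{align}
\end{definition}

Let $L_{\hat{V}_t}$ be a Lipschitz constant of $\hat{V}_t$, which exists because $\hat{\mathcal{P}}_t$ is finite. As in \cite{dave2022}, set
\begin{align*}
    \alpha_T := \epsilon_T, \qquad \alpha_t := \alpha_{t+1} + L_{\hat{V}_{t+1}} \cdot \delta_t, \quad t < T.
\end{align*}

\begin{theorem} \label{thm_main}
Let $\hat{\Pi}_t = \hat{\sigma}_t(M_t)$ be an approximate information state for Problem \ref{problem_1}, and let $\boldsymbol{g}$ be an approximate strategy. Then, for all $t = 0, \dots, T$, $m \in \mathcal{M}_t$, and $u \in \mathcal{U}_t$, with $\hat{\pi} = \hat{\sigma}_t(m)$,
\begin{gather}
    Q_t(m,u) \leq \Theta_t(m,u) \leq \hat{Q}_t(\hat{\pi},u) \leq Q_t(m,u) + \alpha_t, \label{chain_Q} \\
    V_t(m) \leq \Lambda_t(m) \leq \hat{V}_t(\hat{\pi}) \leq V_t(m) + \alpha_t. \label{chain_V}
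\end{gather}
\end{theorem}

\begin{proof}
We use backward induction. At time $T$, the three inequalities in \eqref{chain_Q} follow, in order, from $\Theta_T = Q_T$, from \eqref{eq_inclusion}, and from \eqref{ap1}.

\textit{From \eqref{chain_Q} to \eqref{chain_V} at time $t$:} At $u = g_t(m)$, the first two inequalities in \eqref{chain_Q} give $V_t(m) \leq Q_t(m,u) \leq \Lambda_t(m) \leq \hat{V}_t(\hat{\pi})$. Minimizing the third over $u$ gives $\hat{V}_t(\hat{\pi}) \leq V_t(m) + \alpha_t$.

\textit{From \eqref{chain_V} at time $t+1$ to \eqref{chain_Q} at time $t$:} Maximize each term of \eqref{chain_V} over $m' \in [[M_{t+1}|m,u]]$. Since $\hat{\sigma}_{t+1}(m')$ then ranges over $\mathcal{K}$,
\begin{align}
    Q_t(m,u) \leq \Theta_t(m,u) \leq \max_{\mathcal{K}} \hat{V}_{t+1} \leq Q_t(m,u) + \alpha_{t+1}. \label{proof_1}
\end{align}
The set $\hat{\mathcal{K}}$ contains $\mathcal{K}$ by \eqref{eq_inclusion}, and each of its points is within $\delta_t$ of a point of $\mathcal{K}$ by \eqref{ap2}. As $\hat{Q}_t(\hat{\pi},u) = \max_{\hat{\mathcal{K}}} \hat{V}_{t+1}$, it follows that
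\begin{align}
    \max_{\mathcal{K}} \hat{V}_{t+1} \leq \hat{Q}_t(\hat{\pi},u) \leq \max_{\mathcal{K}} \hat{V}_{t+1} + L_{\hat{V}_{t+1}} \cdot \delta_t. \label{proof_2}
\end{align}
Together, \eqref{proof_1} and \eqref{proof_2} give \eqref{chain_Q}.
\end{proof}

Each chain confines its terms to an interval of length $\alpha_t$. This yields the main result of \cite{dave2022}.

\begin{corollary} \label{cor_approx}
Under the hypotheses of Theorem \ref{thm_main},
\begin{align*}
    |Q_t(m,u) - \hat{Q}_t(\hat{\pi},u)| &\leq \alpha_t, & |V_t(m) - \hat{V}_t(\hat{\pi})| &\leq \alpha_t, \\
    |Q_t(m,u) - \Theta_t(m,u)| &\leq \alpha_t, & |V_t(m) - \Lambda_t(m)| &\leq \alpha_t.
\end{align*}
\end{corollary}

The first line is \cite[Theorem 2]{dave2022}. The second line is \cite[Theorem 3]{dave2022} with $\alpha_t$ in place of $2\alpha_t$. Next, we recover \cite[Theorem 1]{dave2022}.

\begin{corollary} \label{cor_exact}
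Let $\Pi_t = \sigma_t(M_t)$ be an information state, and let $\bar{Q}_t, \bar{V}_t$ be given by \eqref{DP_approx} with $\hat{\Pi}_t = \Pi_t$. Then, $Q_t(m,u) = \bar{Q}_t(\sigma_t(m),u)$ and $V_t(m) = \bar{V}_t(\sigma_t(m))$ for all $t$, $m \in \mathcal{M}_t$, and $u \in \mathcal{U}_t$.
\end{corollary}

\begin{proof}
With the discrete metric, Definition \ref{def_approx} holds with all parameters equal to zero. Thus, $\alpha_t = 0$ in Theorem \ref{thm_main}.
\end{proof}

\begin{remark} \label{remark_surrogate}
The inclusion \eqref{eq_inclusion} is needed only for the improvements over \cite{dave2022}. Suppose that the conditional ranges in \eqref{DP_approx} are replaced by other nonempty subsets of the same spaces, for instance estimates from data, for which \eqref{ap1} and \eqref{ap2} still hold. The same proof then gives
\begin{align*}
    Q_t \leq \Theta_t \leq \hat{Q}_t + \alpha_t \leq Q_t + 2\alpha_t
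\end{align*}
and the corresponding chain for $V_t$, with arguments as in Theorem \ref{thm_main}. Indeed, the case $t = T$ is \eqref{ap1}, and adding a constant does not affect the minimization step. In \eqref{proof_1}, the last two terms each increase by $\alpha_{t+1}$. In place of \eqref{proof_2}, the two directions of \eqref{ap2} give
\begin{align*}
    0 \leq \hat{Q}_t(\hat{\pi},u) + L_{\hat{V}_{t+1}} \delta_t - \max_{\mathcal{K}} \hat{V}_{t+1} \leq 2 L_{\hat{V}_{t+1}} \delta_t.
\end{align*}
Thus, the value bound $\alpha_t$ and the loss bound $2\alpha_t$ hold for such models as well.
\end{remark}

\section{Numerical Example}
\label{section:example}

In this section, we show that $\alpha_t$ in Theorem \ref{thm_main} cannot be replaced by a smaller multiple of itself. Fix $T \geq 1$, $\epsilon_T \geq 0$, and $\delta_0, \dots, \delta_{T-1} > 0$. Let $a_t := \epsilon_T + \sum_{\ell=t}^{T-1} \delta_\ell$, and choose $b \in [a_1, a_0]$. The state takes values in
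\begin{align*}
    \mathcal{X} := \{0, b, a_0, a_1, \dots, a_T\} \subset \mathbb{R}.
\end{align*}
It starts anywhere in $\mathcal{X}$, is perfectly observed, and is not disturbed. The action \textit{stay} leaves the state unchanged and is always available. The only other action, \textit{jump}, is available at $t = 0$ and moves the state to $b$. The cost is $c_T(x,u) = x$. We compress the memory to $\hat{\Pi}_t := \max\{X_t, a_t\}$ and use the usual distance on $\mathbb{R}$.

First, we verify Definition \ref{def_approx}. At time $T$, we have $\hat{Q}_T(\hat{\pi}, \text{stay}) = \hat{\pi}$, which exceeds the true state by at most $a_T = \epsilon_T$. For $t < T$, there are three cases:

1) Under \textit{jump}, $\mathcal{K} = \hat{\mathcal{K}} = \{b\}$.

2) Under \textit{stay} with $\hat{\pi} > a_t$, $\mathcal{K} = \hat{\mathcal{K}} = \{\hat{\pi}\}$.

3) Under \textit{stay} with $\hat{\pi} = a_t$, $\hat{\mathcal{K}} = \mathcal{X} \cap [a_{t+1}, a_t]$, which contains $\mathcal{K}$ and has diameter $\delta_t$.

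\noindent
Hence, \eqref{ap1} and \eqref{ap2} hold. Under \textit{stay}, $\max \hat{\mathcal{K}} = \hat{\pi}$ in both cases, so backward induction gives $\hat{V}_t(\hat{\pi}) = \hat{\pi}$ for all $t \geq 1$. Its least Lipschitz constant is $L_{\hat{V}_t} = 1$, and thus $\alpha_t = a_t$ for all $t$.

At $t = 0$, the compressed state is always $a_0$, and
\begin{align*}
    \hat{Q}_0(a_0, \text{stay}) = \alpha_0, \qquad \hat{Q}_0(a_0, \text{jump}) = b.
\end{align*}
For $b < \alpha_0$, the approximate strategy must therefore jump. From the initial state $0$, however, staying costs nothing. Thus,
\begin{align*}
    V_0(0) = 0, \qquad \Lambda_0(0) = \hat{V}_0(a_0) = b.
\end{align*}
The loss $b$ can be made arbitrarily close to $\alpha_0$ without any ties. It equals $\alpha_0$ if $b = \alpha_0$ and the tie is resolved by jumping. For instance, with $T = 2$, $\epsilon_2 = \delta_0 = \delta_1 = 1$, and $b = 2.9$, the loss is $2.9$. Theorem \ref{thm_main} bounds it by $3$, whereas the bound in \cite{dave2022} is $6$.

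\section{Conclusion}
\label{section:conclusion}

In this paper, we derived Theorems 1--3 of \cite{dave2022} from one chain of inequalities, which is preserved by the maximization and minimization steps of the DP. The chain halves the bound on the loss from a given memory, and the resulting constant is the best possible. It also shows that the approximate value is a guarantee on the cost of the approximate strategy. We treated only finite terminal cost problems. Future work could examine whether a similar ordering shortens the proofs for the criteria in \cite{dave2022additive, dave2023, dave2023infinite}.

\end{document}
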